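\documentclass[preprint]{elsarticle}
\usepackage{amsthm,amsmath,amssymb}
\newcommand{\R}{{\mathbb R}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\cN}{{\mathcal N}}
\newcommand{\hd}{{\mathsf d}}
\DeclareMathOperator{\Var}{Var}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{corollary}{Corollary}[section]

\begin{document}
\begin{frontmatter}
\title{Equidistant observations of a homogeneous diffusion always determine the drift parameter up to cube root growth of the drift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A solution of $dX=\theta a(X)dt+b(X)dW$, with $|b|$ bounded and separated from zero, is observed with a fixed time step. Neither recurrence nor smoothness is assumed. We prove that a bound $|a(x)|\le A(|x|)$ guarantees the existence of a strongly consistent estimator of $\theta$ if and only if $\int^\infty A^{-3}(x)dx=\infty$. The estimator is the root of an explicit monotone function. When the integral converges, two parameter values can give almost the same law to the whole infinite sample. This cannot happen for a Lipschitz drift or, under linear growth, for Poisson sampling.
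\end{abstract}

\begin{keyword}
Homogeneous diffusion\sep drift parameter\sep fixed sampling step\sep strong consistency\sep transience\sep aliasing
\MSC[2020] 62F12 \sep 62M05 \sep 60H10 \sep 60J60
\end{keyword}
\end{frontmatter}

\section{Introduction}

Drift estimation from observations with a fixed step is well understood for ergodic diffusions; see \cite{DF}, \cite{BS}, \cite{HS}, \cite{Kes}, \cite{GHR}. The general non-ergodic results known to us either let the step tend to zero \cite{Jac} or assume that the information in the sample diverges \cite{AS}. For continuous observations no such assumption is needed. Mishura \cite{Mis} proved that in the model $dX=\theta a(X)dt+b(X)dW$ the maximum likelihood estimator is always strongly consistent, whatever the long-time behavior of $X$. The discretized version in \cite{Mis} requires bounded Lipschitz coefficients and a vanishing step.

We ask whether the word ``always'' survives when the step is fixed. The question seems to be new, and the answer depends on the growth of the drift. Let $|b|$ be bounded and separated from zero. Then $\theta$ can be estimated consistently for all measurable nonzero $a$ with $|a(x)|\le A(|x|)$ exactly when
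\begin{equation}\label{cube}
\int_0^\infty\frac{dx}{A^3(x)}=\infty .
\end{equation}
Thus growth of order $|x|^{1/3}$ is harmless. Growth of order $|x|^{1/3+\varepsilon}$ can defeat every estimator, even for $b=1$ and smooth $a$.

The exponent has the following explanation. With a drift of size $A(x)$, the integral in \eqref{cube} measures the variance accumulated by the passage times. If it is finite, the process keeps to a timetable, and there are parts of the line where it is never observed. Boundedness of these variances is the classical criterion for a nontrivial tail $\sigma$-field \cite{FO}, \cite{Ros}. The idea is borrowed from there, although those results are not used in the proofs.

Section 2 fixes the assumptions. In Section 3 we construct the estimator, prove its strong consistency under \eqref{cube}, and treat Lipschitz drifts and Poisson sampling. Section 4 shows that \eqref{cube} is necessary. A few examples close the paper.

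\section{Preliminaries}

Let $W$ be a Wiener process and
\begin{equation}\label{sde}
X_t=\theta\int_0^t a(X_s)ds+\int_0^t b(X_s)dW_s ,
\end{equation}
where $\theta\in\R$ is unknown. Taking $X_0=0$ is no restriction. The known Borel functions $a,b$ satisfy the following standing assumptions:
\begin{itemize}
\item[(i)] $0<b_0\le |b|\le b_1<\infty$;
\item[(ii)] $a$ is locally bounded and differs from zero on a set of positive measure;
\item[(iii)] the solution does not explode, whatever $\theta$.
\end{itemize}
By the Engelbert--Schmidt theorem \cite[Section 5.5]{KS}, (i) and (ii) give a weak solution, unique in law, up to explosion. Throughout, $A:[0,\infty)\to[1,\infty)$ is continuous and nondecreasing. If $|a(x)|\le A(|x|)$ and $\int_0^\infty dx/A=\infty$, then (iii) follows from Bihari's inequality applied to $\max_{s\le t}|X_s|$. This covers \eqref{cube} and linear growth.

We observe $X_\Delta,\dots,X_{n\Delta}$, with $\Delta>0$ fixed. The letter $K$ stands for nonrandom constants, which may depend on $\theta$ and change from line to line. Write $T_y$ for the hitting time of $y$, and put
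$$c=\frac a{b^2},\quad C(x)=\int_0^xc(y)dy,\quad \varphi=e^{-2\theta C},\quad \Phi(x)=\int_0^x\varphi(y)dy .$$
The generator of $X$ is $\cL f=\frac12b^2\varphi\,(f'/\varphi)'$, and It\^o's formula applies whenever $f'$ is locally absolutely continuous. We use three classical facts (\cite[Chapter 4]{IM}, \cite[Chapter II]{BSa}).

\begin{itemize}
\item[(a)] If $\Phi(\pm\infty)=\pm\infty$, then $X$ is recurrent and $\int_0^\infty f(X_s)ds=\infty$ a.s.\ for every continuous $f\ge0$, $f\not\equiv0$. Otherwise $X$ tends a.s.\ to an end of the line at which $\Phi$ is finite.

\item[(b)] For $t>0$ the law of $X_t$ is equivalent to Lebesgue measure.

\item[(c)] Let $V\ge0$ be bounded, $R>0$, and let $\eta$ be an independent standard exponential variable. Let $\zeta$ be the first time when $|X_t|=R$ or $\int_0^tV(X_s)ds>\eta$. Then $\zeta$ has all moments, and
$$E\int_0^\zeta f(X_s)ds=\int f\,d\mu,\qquad \mu(dx)=\frac{2g(x)}{b^2(x)\varphi(x)}\,dx,\quad |x|<R .$$
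The Green function $g$ is positive and Lipschitz on $(-R,R)$. It increases on $(-R,0)$, decreases on $(0,R)$, and solves $\cL g=Vg$ on both intervals.
\end{itemize}

\section{Strong consistency of an estimator constructed from equidistant observations}

We use estimating functions $\sum_k\cL U(X_{k\Delta})$ of the kind introduced for stationary processes in \cite{HS} and \cite{Kes}, but keep the boundary term $U(X_{n\Delta})$. The function $U$ is chosen to make the result monotone in the parameter.

Multiplying $a$ by a constant and rescaling $\theta$, we may assume that $\sup|C|>1$. Put
$$z_0=0,\qquad z_{j+1}=\inf\{x>z_j:|C(x)-C(z_j)|=1\},\qquad \ell_j=z_{j+1}-z_j\le\infty .$$
An index $j\ge1$ with $z_j<\infty$ is \emph{selected} if $\ell_j\ge\ell_{j-1}/2$. If $z_j$, $j\ge 1$, is the last finite point, then $j$ is selected. If all $z_j$ are finite, then $z_j\to\infty$, so infinitely many indices are selected. Denote
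$$\alpha_j=1+\sup_{[z_{j-1},z_j+1]}|c|,\qquad S_+=\sum_{j\text{ selected}}\min(1,\ell_j\alpha_j^{-3}).$$
If $S_+=\infty$, let $\delta_j=\frac14(1+S_j)^{-1/3}$, where $S_j$ are the partial sums of this series. Otherwise let $\delta_j=1/(4j)$. In both cases $\delta_j\to0$. For selected $j$ put
$$\varepsilon_j=\delta_j/\alpha_j,\qquad w_j=\min(\varepsilon_j^3,1/\ell_{j-1}),\qquad s_j=\min(1,w_j\ell_j).$$
The selection rule gives $s_j\ge\frac12\delta_j^3\min(1,\ell_j\alpha_j^{-3})$. Using also the Abel--Dini theorem, we obtain
\begin{equation}\label{weights}
w_j\ell_{j-1}\le\min(1,2s_j),\qquad \sum_js_j=\infty\quad\text{if }S_+=\infty .
\end{equation}

Let $x_j$ be the last point of $[z_{j-1},z_j]$ where $C=C(z_{j-1})$. We call $[x_j,z_j]$ a \emph{window}. Put $\sigma_j=C(z_j)-C(x_j)=\pm1$ and $D_j=\sigma_j(C-C(x_j))$. On the window $0\le D_j\le1$, and its length is at least $4\varepsilon_j$. Moreover,
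$$D_j\le\delta_j\ \text{ on }I_j^0=[x_j,x_j+\varepsilon_j],\qquad D_j\ge1-\delta_j\ \text{ on }I_j^1=[z_j-\varepsilon_j,z_j].$$
For $i=0,1$ let $\beta_j^i$ vanish outside $I_j^i$, be proportional to $\sin^2(\pi(x-\min I_j^i)/\varepsilon_j)$ on $I_j^i$, and satisfy $\int\beta_j^ib^{-2}dx=1$. Then
\begin{equation}\label{bump}
\beta_j^i\le K\varepsilon_j^{-1},\qquad ((\beta_j^i)')^2+\alpha_j^2(\beta_j^i)^2\le K\varepsilon_j^{-3}\beta_j^i .
\end{equation}
The function $\chi_j(x)=\int_0^x(\beta_j^0-\beta_j^1)b^{-2}dy$ has values in $[0,1]$ and vanishes outside the window. For $\vartheta\in\R$ define
$$f_j(\vartheta,x)=(\beta_j^0-\beta_j^1)(x)\,e^{-2\vartheta\sigma_j(D_j(x)-\delta_j)},\qquad \rho_j(\vartheta)=2\int\chi_je^{-2\vartheta\sigma_jD_j}dx .$$

The process $-X$ solves \eqref{sde} with the same $\theta$ and with coefficients $-a(-x)$, $b(-x)$. Repeating the construction for it gives windows on the negative half-line and a series $S_-$. Unless stated otherwise, sums over $j$ now run over the selected windows of both half-lines, while formulas are written for the positive one. Since $\sup|C|>1$, there is at least one selected window. Put
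$$G_n(\vartheta)=\sum_j\sigma_jw_j\Big(\Delta\sum_{k=1}^nf_j(\vartheta,X_{k\Delta})-\rho_j(\vartheta)1\{X_{n\Delta}\ge z_j\}\Big).$$
Only finitely many terms are nonzero. The estimator is
$$\tilde\theta_n=\inf\{\vartheta:G_n(\vartheta)\ge0\},$$
replaced by $0$ when this is infinite.

Denote $h^i=\sum_jw_j\beta_j^i$ and $h=h^0+h^1$; these functions are bounded. Let
$$H_t^i=\int_0^th^i(X_s)ds,\qquad H_t=H_t^0+H_t^1,\qquad \Omega_0=\{H^1_\infty=\infty\}.$$
The terms containing $\beta_j^0$ and $\rho_j$ make nonnegative contributions to $G_n'$. Since $2(D_j-\delta_j)\ge1$ on $I_j^1$, it follows that
\begin{equation}\label{mono}
G_n'(\vartheta)\ge e^{-2|\vartheta|}\Delta\sum_{k=1}^nh^1(X_{k\Delta}).
\end{equation}
So $H^1$ plays the role of the information. We first show that it grows.

\begin{theorem}\label{signal}
Let $B_t=\sum_js_j1\{T_{z_j}\le t\}$. There is $K$ such that
$$\sup_t\,(B_t-KH_t^1)<\infty\quad\text{a.s.}$$
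\end{theorem}

\begin{proof}
It suffices to consider the positive half-line. Take a selected $j$ with $z_{j+1}<\infty$. Write $T=T_{z_{j+1}}$ and $u(x)=E_x[e^{-H_T^1};T<\infty]$ for $x\le z_{j+1}$. This function is positive and nondecreasing, and $\cL u=h^1u$. Hence $u'/\varphi$ is nonnegative and nondecreasing. Note that $\varphi$ varies by a bounded factor on $[z_{j-1},z_{j+1}]$.

Integrating the equation over $I_j^1$ gives $w_ju(z_j-\varepsilon_j)\le Ku'(z_j)$. Also $u(z_j)-u(z_j-\varepsilon_j)\le K\varepsilon_ju'(z_j)$. Thus $w_ju(z_j)\le Ku'(z_j)$, and
$$1-u(z_j)\ge\ell_ju'(z_j)/K\ge w_j\ell_ju(z_j)/K .$$
Consequently $u(z_j)\le e^{-s_j/K}$. Set $s_j=0$ for unselected $j$. By the strong Markov property,
$$\exp\Big\{K^{-1}\sum_{i<j}s_i-H^1_{T_{z_j}}\Big\}1\{T_{z_j}<\infty\}$$
is a nonnegative supermartingale in $j$, so it is a.s.\ bounded. As $s_j\le1$, the claim follows.
\end{proof}

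Next we compare sums with integrals. For $0\le u\le\Delta$ put
$$\cE_t(F,u)=\Delta\sum_{k\ge0:\,u+k\Delta\le t}F(X_{u+k\Delta})-\int_0^tF(X_s)ds .$$
For stationary reversible processes this error was bounded by the Dirichlet form in \cite{AC}. Without stationarity the logarithmic derivative of the Green function enters as well.

\begin{theorem}\label{quad}
In the setting of (c), let $F$ be Lipschitz with compact support in $(-R,R)$. Then
$$\frac1\Delta\int_0^\Delta E\,\cE_\zeta^2(F,u)\,du\le\frac{\Delta^2}{12}\,\mathcal D,\qquad \mathcal D=\int\Big(b^2\Big(F'+F\frac{g'}g\Big)^2+4VF^2\Big)d\mu .$$
\end{theorem}

\begin{proof}
For real $\omega$ let $Z_\omega=\int_0^\zeta e^{i\omega s}F(X_s)ds$. By the Feynman--Kac formula, the function $v(x)=v_1(x)+iv_2(x)=E_xZ_\omega$ solves
\begin{equation}\label{res}
(\cL-V+i\omega)v=-F,\qquad v(\pm R)=0 .
\end{equation}
The Markov property gives $E|Z_\omega|^2=2\int Fv_1d\mu$. From \eqref{res},
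$$(\cL-V)|v|^2=b^2|v'|^2+V|v|^2-2Fv_1 .$$
By Dynkin's formula the $\mu$-integral of the left side is $-|v(0)|^2$. Therefore
\begin{equation}\label{energy}
\int(b^2|v'|^2+V|v|^2)d\mu\le E|Z_\omega|^2 .
\end{equation}
The imaginary part of \eqref{res} reads $\omega v_1=-(\cL-V)v_2$. Multiply it by $2F$ and integrate by parts, using $\cL v_2\,d\mu=g\,(v_2'/\varphi)'dx$. This gives
$$\omega E|Z_\omega|^2=\int\Big(b^2\Big(F'+F\frac{g'}g\Big)v_2'+2VFv_2\Big)d\mu .$$
The Schwarz inequality and \eqref{energy} now yield $\omega^2E|Z_\omega|^2\le\mathcal D$.

The function $u\mapsto\cE_\zeta(F,u)$ has mean zero on $[0,\Delta]$, and its other Fourier coefficients are $Z_{2\pi m/\Delta}$, $m\ne0$. It remains to apply Parseval's identity and $\sum_{m\ne0}(2\pi m)^{-2}=1/12$.
\end{proof}

Call $F$ \emph{admissible} if $F=\sum_{j,i}w_j\beta_j^ie_j^i$, where on $I_j^i$ the function $e_j^i$ is bounded by $K$ and has Lipschitz constant at most $K\alpha_j$. By \eqref{bump} and $w_j\le\varepsilon_j^3$, on the $j$th window we have
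\begin{equation}\label{adm}
|F|\le Kh,\qquad (F')^2+\alpha_j^2F^2\le Kh .
\end{equation}
The second inequality is the only place where the third power is needed. Denote
$$Q_t=\sum_jw_j^2\int_0^t1\{x_j\le X_s\le z_j\}ds .$$

\begin{theorem}\label{lln}
Let $F$ be admissible. Then a.s.\ on $\Omega_0$, as $t\to\infty$,
$$Q_t=O(H_t^{3/2}),\qquad \cE_t(F,0)=o(H_t).$$
\end{theorem}

\begin{proof}
Take $V=h/\lambda$ in (c), with $\lambda\ge1$. Then $\int h\,d\mu=EH_\zeta\le\lambda$. The constants below do not depend on $\lambda$ or $R$.

Consider a window with $z_j+1<R$, a point $x$ in it, and $y\in[x,x+1/\alpha_j]$. On the latter interval $\varphi$ varies by a bounded factor and $g$ decreases. Integrating $\cL g=Vg$, we get $|g'(x)|\le K|g'(y)|+Kg(x)$. Averaging over $y$ gives
\begin{equation}\label{harn}
|g'(x)|\le K\alpha_jg(x).
\end{equation}
In particular $g\ge g(x_j)/K$ on $I_j^0$, whereas $g\le g(x_j)$ on the whole window. Hence, by \eqref{weights},
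\begin{equation}\label{occ}
w_j^2\mu([x_j,z_j])\le Kw_j^2\ell_{j-1}\int\beta_j^0d\mu\le Kw_j\int\beta_j^0d\mu .
\end{equation}

Retain in $F$ and $Q$ only the windows with $z_j+1<R$. By \eqref{adm}--\eqref{occ}, both $\mathcal D$ and $EQ_\zeta$ are then at most $K\lambda$. Let $\gamma(s)=\inf\{t:H_t>s\}$. On $\Omega_0$, for large $R$, we have $\zeta=\gamma(\lambda\eta)$ and the discarded windows are not visited before $\zeta$. Theorem \ref{quad} and Fatou's lemma therefore give $E\Psi(\lambda\eta)\le K\lambda$, where
$$\Psi(s)=E\Big[Q_{\gamma(s)}+\int_0^\Delta\cE^2_{\gamma(s)}(F,u)du;\ \Omega_0\Big].$$
Thus $\int_\lambda^{2\lambda}\Psi(s)ds\le K\lambda^2$, and $\int_1^\infty\Psi(s)s^{-5/2}ds<\infty$. Since $Q$ is nondecreasing and $t\le\gamma(H_t)$, the first assertion follows. Moreover, we can fix $u\in(0,\Delta)$ such that
\begin{equation}\label{taub}
\int_1^\infty\cE^2_{\gamma(s)}(F,u)s^{-5/2}ds<\infty\quad\text{a.s.\ on }\Omega_0 .
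\end{equation}

Every admissible $F$ is the difference of the nonnegative admissible functions $F+Kh$ and $Kh$. So assume that $F\ge0$. Writing $\cE_t=\cE_t(F,u)$, we have
$$\cE_{t'}-\cE_t\ge-K(H_{t'}-H_t),\qquad t<t'.$$
Let $\varepsilon>0$ be small. If $\cE_t>2\varepsilon H_t$, then $\cE_{\gamma(s)}>\varepsilon H_t$ for $H_t<s<(1+\varepsilon/K)H_t$. If $\cE_t<-2\varepsilon H_t$, then $\cE_{\gamma(s)}<-\varepsilon H_t$ for $(1-\varepsilon/K)H_t<s<H_t$. Either case contributes a fixed multiple of $H_t^{1/2}$ to \eqref{taub}, so neither occurs for large $t$. Hence $\cE_t(F,u)=o(H_t)$.

It remains to replace $u$ by $0$. Let $N_u$ be the set of paths with $H^1_\infty=\infty$ for which $\cE_t(F,u)/H_t\not\to0$. A path belongs to $N_u$ exactly when its shift by $u$ belongs to $N_0$. Since $P(N_u)=0$, the Markov property and (b) give $P_x(N_0)=0$ for almost all $x$. Applying (b) again, we get $P(N_\Delta)=0$. But $N_\Delta=N_0$.
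\end{proof}

We can now prove the main result of this section.

\begin{theorem}\label{main}
Assume (i)--(iii). If $X$ is recurrent, then $\tilde\theta_n\to\theta$ a.s. If $S_+=\infty$, then $\tilde\theta_n\to\theta$ a.s.\ on $\{X_t\to+\infty\}$, and likewise for $S_-$ and $-\infty$.

In particular, if $|a(x)|\le A(|x|)$ and \eqref{cube} holds, then $\tilde\theta_n$ is strongly consistent for every $\theta\in\R$ and every $\Delta>0$.
\end{theorem}

\begin{proof}
In the recurrent case $P(\Omega_0)=1$ by (a). If $S_\pm=\infty$, then $\Omega_0$ contains $\{X_t\to\pm\infty\}$ a.s., by \eqref{weights} and Theorem \ref{signal}. So we work on $\Omega_0$.

For nonrandom signs $\nu_j=\pm1$ put
$$F=\sum_j\nu_jw_jf_j(\theta,\cdot),\qquad U(x)=2\sum_j\nu_jw_j\int_0^x\chi_je^{-2\theta\sigma_j(D_j-\delta_j)}dy .$$
The function $F$ is admissible. On each window the exponential is a multiple of $\varphi$, so $\cL U=F$. Therefore $\int_0^tF(X_s)ds=U(X_t)-M_t$, where $M$ is a continuous local martingale with $\langle M\rangle_t\le KQ_t$. The law of the iterated logarithm and Theorem \ref{lln} give
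$$M_t=O(1+Q_t^{3/5})=o(H_t).$$

By \eqref{weights}, $w_j\rho_j(\theta)\le Ks_j$, and a window containing $X_t$ contributes at most $K$ to $|U(X_t)|$. A window with $z_j\le X_t$ contributes $\nu_jw_je^{2\theta\sigma_j\delta_j}\rho_j(\theta)$. Since $\delta_j\to0$ and $B_t=O(H_t^1)$, we obtain
\begin{equation}\label{balance}
\int_0^tF(X_s)ds=\sum_j\nu_jw_j\rho_j(\theta)1\{X_t\ge z_j\}+o(H_t).
\end{equation}

First take all $\nu_j=1$. Then $F\ge h^0/K-Kh^1$, and the sum in \eqref{balance} is $O(H_t^1)$. Hence $H_t=O(H_t^1)$. Now take $\nu_j=\sigma_j$ and apply Theorem \ref{lln} to $F$ and to $h^1$. This gives
$$G_n(\theta)=o(H^1_{n\Delta}),\qquad \Delta\sum_{k=1}^nh^1(X_{k\Delta})=(1+o(1))H^1_{n\Delta}.$$
By \eqref{mono}, for every $\varepsilon>0$ we eventually have $G_n(\theta-\varepsilon)<0<G_n(\theta+\varepsilon)$. Thus $\tilde\theta_n\to\theta$.

For the last assertion, suppose that $P(X_t\to+\infty)>0$. Then $\Phi(+\infty)<\infty$, so $C$ is unbounded on $[0,\infty)$ and all $z_j$ are finite. The numbers
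$$t_j=\ell_jA^{-3}(z_j+1)\ge\int_{z_j}^{z_{j+1}}A^{-3}(x+1)dx,\qquad j\ge0,$$
have an infinite sum. For unselected $j\ge1$ we have $t_j\le t_{j-1}/2$, so the sum over selected $j$ is infinite too. As $\alpha_j\le KA(z_j+1)$, we get $S_+=\infty$. The negative half-line is treated in the same way.
\end{proof}

A Lipschitz drift may grow faster than \eqref{cube} permits, but it causes no difficulty.

\begin{corollary}\label{lip}
Assume (i), and let $a\not\equiv0$ be Lipschitz. Then a strongly consistent estimator based on $X_\Delta,\dots,X_{n\Delta}$ exists.
\end{corollary}

\begin{proof}
We consider the end $+\infty$; the other one is symmetric.

Suppose first that $\liminf_{x\to+\infty}|a(x)|<\infty$. We show that $S_+=\infty$ when all $z_j$ are finite, so that Theorem \ref{main} covers this end. If $\ell_j>1$, then $\min|a|\le2b_1^2$ on each unit subinterval of $[z_j,z_{j+1}]$. By the Lipschitz condition, the oscillation of $a$ on $[z_j,z_{j+1}]$ is therefore bounded uniformly in $j$, whatever $\ell_j$. If $|a(z_j)|$ exceeds twice this bound, then $\ell_j|a(z_j)|\le2b_1^2$. Hence $\alpha_j\le K(1+1/\ell_j)$.

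Also $|a|\le K$ on infinitely many of these intervals, and for them $\ell_j\ge1/K$. Passing from $j$ to the largest selected index not exceeding $j$ does not decrease $\ell_j$. So infinitely many terms of $S_+$ are separated from zero.

Suppose next that $|a(x)|\to\infty$ as $x\to+\infty$. Changing the signs of $a$ and $\theta$ if necessary, let $a\ge1$ on $[r,\infty)$, $r>0$. If $\theta\le0$, then $X_t\not\to+\infty$ and
$$X_t\le r+2\max_{s\le t}\Big|\int_0^sb(X_v)dW_v\Big|=o(t).$$
If $\theta>0$, then $X_t\to-\infty$ or $X_t\to+\infty$. In the second case \eqref{sde} gives $X_t/t\to\infty$. Since $1/a$ and $a'/a^2$ tend to zero, It\^o's formula also gives $t^{-1}\int_r^{X_t}dy/a(y)\to\theta$. It therefore suffices to replace $\tilde\theta_n$ by $(n\Delta)^{-1}\int_r^{X_{n\Delta}}dy/a(y)$ whenever $X_{n\Delta}>r+n$.
\end{proof}

Poisson sampling is a classical remedy for aliasing in stationary models \cite{SS}; see also \cite{DG}. Here it lowers the exponent in \eqref{cube} from $3$ to $1$.

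\begin{corollary}\label{poisson}
Assume (i), (ii), $|a(x)|\le A(|x|)$ and $\int_0^\infty dx/A=\infty$. Let $X$ be observed at the jump times of an independent Poisson process $N$ of rate $1/\Delta$. Then a strongly consistent estimator exists.
\end{corollary}

\begin{proof}
Replace the third powers in $S_\pm$ and $w_j$ by first powers, and $k\Delta$ in $G_n$ by the $k$th jump time. The function $h$ remains bounded. The error $\cE_t$ becomes the martingale $\int_0^tF(X_s)(\Delta\,dN_s-ds)$, with quadratic characteristic $\Delta\int_0^tF^2(X_s)ds\le KH_t$. It is $o(H_t)$ on $\Omega_0$ by the strong law for martingales. Thus the second inequality in \eqref{adm} is not needed, and all other steps are unchanged.
\end{proof}

If $\int_0^\infty dx/A<\infty$, the equation with $a(x)=A(|x|)$ and $b=\theta=1$ explodes. So the condition of Corollary \ref{poisson} cannot be relaxed.

\section{Faster growth and the loss of consistency}

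In this section $b=1$ and $\theta\in\{1,2\}$. The drift will alternate between constant stretches, where the observations fall, and stretches filled with small wells, which are crossed between observations. Doubling $\theta$ speeds the process up on the former and delays it on the latter. We arrange that the two effects cancel in the mean and in the variance of the next observation.

Consider $dY=\theta q(Y)ds+dW$, where
\begin{equation}\label{qcond}
|q|\le K,\qquad \int_y^xq(z)dz\ge(x-y)/K-K\quad\text{for }y<x .
\end{equation}
Put $\Gamma f(x)=2\int_{-\infty}^xf(y)\exp\{-2\theta\int_y^xq\}dy$. The kernel of $\Gamma$ decays exponentially. For $x<y$ and $f\ge0$, the Green formula reads $E_x\int_0^{T_y}f(Y_s)ds=\int_x^y\Gamma f$. By It\^o's formula, $T_y-E_xT_y=-\int_0^{T_y}\Gamma1(Y_s)dW_s$. Consequently
\begin{equation}\label{pass}
E_xT_y=\int_x^y\Gamma1,\qquad \Var_xT_y=\int_x^y\Gamma((\Gamma1)^2).
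\end{equation}
Kac's formula $E_xT_y^n=n\int_x^y\Gamma(E_\cdot T_y^{n-1})$ gives, by induction,
\begin{equation}\label{four}
E_xT_y^4\le K(1+y-x)^4 .
\end{equation}

For the periodic drift $p(x)=\epsilon+(\cos2\pi x)'$, $\epsilon>0$, denote $m_\theta=\int_0^1\Gamma1$ and $d_\theta=\int_0^1\Gamma((\Gamma1)^2)$. These are the usual transport coefficients of a tilted periodic potential; cf.\ \cite{Rei}. For $1$-periodic $f$, as $\epsilon\downarrow0$,
$$\epsilon\,\Gamma f(x)\to\theta^{-1}e^{-2\theta\cos2\pi x}\int_0^1f(y)e^{2\theta\cos2\pi y}dy,$$
uniformly in $x$ and in $|f|\le K$. Hence
$$\epsilon m_\theta\to\frac{Z_\theta}\theta,\qquad \epsilon^3d_\theta\to\frac{Z_\theta^2}{\theta^3},\qquad\text{where } Z_\theta=\Big(\int_0^1e^{2\theta\cos2\pi y}dy\Big)^2 .$$
Here $Z_1\ge4$ and $Z_2\ge Z_1^2\ge4Z_1$. We can therefore fix $\epsilon$ with $m_2>m_1$ and $4d_2>d_1$. Define
$$\kappa=\Big(\frac{m_2-m_1}{4d_2-d_1}\Big)^{1/2},\qquad L_1=\frac\Delta{2m_2-m_1},\qquad L_0=2\kappa L_1(m_2-m_1),$$
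and $L=L_0+L_1$. Then for both $\theta=1$ and $\theta=2$
\begin{equation}\label{match}
\frac{L_0}{\theta\kappa}+L_1m_\theta=\Delta,\qquad \frac{L_0}{\theta\kappa}+L_1\theta^2\kappa^2d_\theta=\varsigma^2,
\end{equation}
with the same $\varsigma^2>0$.

From now on let $\int_0^\infty A^{-3}dx<\infty$. For $x\ge1$ put $A_*(x)=\min_{1\le y\le x}A(y)\sqrt{x/y}$. This function is nondecreasing, and $A_*(x)/\sqrt x$ is nonincreasing. Monotonicity of $A$ gives
$$A_*^{-3}(x)\le\tfrac32x^{-3/2}\int_0^xA^{-3}(t)t^{1/2}dt,$$
so $\int_1^\infty A_*^{-3}dx<\infty$ by Fubini's theorem. Take a large $y_0$; the constants below do not depend on it. Let
$$\lambda_k=A_*(y_k),\qquad y_{k+1}=y_k+L\lambda_k .$$
Since $\lambda_{k+1}/\lambda_k\le\sqrt{y_{k+1}/y_k}$ and $\lambda_k^2\le A^2(1)y_k$, we have
\begin{equation}\label{lam}
1\le\frac{\lambda_{k+1}}{\lambda_k}\le1+\frac K{\lambda_k},\qquad \Lambda:=\sum_{k\ge0}\lambda_k^{-2}\le K\int_{y_0}^\infty A_*^{-3}dx .
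\end{equation}
In particular, $\Lambda\to0$ as $y_0\to\infty$. Put $a=\kappa\lambda_0$ to the left of $y_0$, and
$$a(x)=\begin{cases}\kappa\lambda_k,& y_k\le x\le y_k+L_0\lambda_k,\\ \lambda_k\,p(\lambda_k(x-y_k)),& y_k+L_0\lambda_k<x<y_{k+1}.\end{cases}$$
Modify $a$ inside each stretch of the second kind, within $1/\lambda_k$ of its ends, so that $a\in C^\infty$ and $|a|\le K\lambda_k$ on $[y_k,y_{k+1}]$. Start $X$ at $y_*=y_0+L_0\lambda_0/2$. Observing $X_{k\Delta}$ is equivalent to observing $\xi_k=(X_{k\Delta}-y_k)/\lambda_k$.

We need the following result of Rio; see also \cite{Bob}.

\begin{theorem}[\cite{Rio}]\label{rio}
Let $S$ be a finite sum of independent random variables $U_i$ with finite fourth moments, and let $\Var S>0$. Then $S$ can be coupled with a Gaussian variable $S'$ of the same mean and variance so that
$$E(S-S')^2\le K\sum_iE(U_i-EU_i)^4\big/\Var S,$$
where $K$ is an absolute constant.
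\end{theorem}

Let $\hd^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$, and let $\|P-P'\|=\sup_B|P(B)-P'(B)|$. The function $\hd^2$ is jointly convex, and $\hd^2/2\le\|P-P'\|\le\hd$. For normal laws,
\begin{equation}\label{gauss}
\hd^2(\cN(m,s),\cN(m',s'))\le\frac{(m-m')^2}{s\wedge s'}+\frac{(s-s')^2}{(s\wedge s')^2}.
\end{equation}

\begin{theorem}\label{step}
Let $\theta\in\{1,2\}$ and $\xi\in[L_0/3,2L_0/3]$. The conditional law $\pi$ of $\xi_{k+1}$ given $\xi_k=\xi$ satisfies
$$\hd^2\big(\pi,\cN(\xi,\varsigma^2\lambda_k^{-2})\big)\le K\lambda_k^{-2}.$$
\end{theorem}

\begin{proof}
Put $N=\lambda_k^2$ and $r=\lambda_{k+1}/\lambda_k=1+O(N^{-1/2})$. The process $Y_s=\lambda_k(X_{k\Delta+s/N}-y_k)$ starts at $N\xi$ and has unit diffusion coefficient, and
$$N\xi_{k+1}=(Y_{N\Delta}-LN)/r .$$
On $J=[0,LN+rL_0N]$ its drift is $\theta q$. Apart from two unit intervals, $q$ equals $\kappa$, $p$ and $r\kappa$ on three consecutive stretches of lengths $L_0N$, $L_1N$ and $rL_0N$. Extend $q$ by constants outside $J$. Then \eqref{qcond} holds uniformly in $k$. We work with the extended drift, which does not change the law of $Y$ until it leaves $J$.

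Let $T$ be the hitting time of $LN+rL_0N/6$. At distance $d$ from the nearest junction of stretches, $\Gamma1$ and $\Gamma((\Gamma1)^2)$ differ by at most $Ke^{-d/K}$ from their values for the purely constant or purely periodic drift. So \eqref{pass} gives
\begin{align*}
ET&=N\Big(\frac{7L_0/6-\xi}{\theta\kappa}+L_1m_\theta\Big)+O(1),\\
\Var T&=N\Big(\frac{7L_0/6-\xi}{(\theta\kappa)^3}+L_1d_\theta\Big)+O(N^{1/2}).
\end{align*}
By \eqref{match}, the remaining time $\tau=N\Delta-T$ has mean
$$\bar\tau=N(\xi-L_0/6)/(\theta\kappa)+O(1).$$
Both $\bar\tau$ and $\Var\tau$ lie between $N/K$ and $KN$.

Let $W^*$ be the Wiener process driving $Y$ after $T$; it is independent of $\tau$. Fix a small constant $\delta>0$. Outside an event of probability $O(1/N)$, the process $Y$ never reaches $0$, $|\tau-\bar\tau|\le\delta N$, and $\max_{s\le N\Delta}|W_s^*|\le\delta N$. These three claims follow from the scale function formula and from the inequalities of Chebyshev and Doob. When they hold, $\tau\ge\bar\tau/2$ and $Y$ stays in the third stretch during $[T,N\Delta]$. In particular, it does not leave $J$ before time $N\Delta$. Thus the law of $N\xi_{k+1}$ is within $O(1/N)$, in total variation, of the law of
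$$\Xi=NL_0/6+\theta\kappa\tau+r^{-1}\sqrt{\tau\vee(\bar\tau/2)}\;\eta,$$
where now $\eta$ is an independent standard normal variable.

The time $T$ is a sum of $O(N)$ independent passage times over intervals of length at most $1$. By \eqref{four} and Theorem \ref{rio}, there is a Gaussian variable $\tau'$ with the mean and variance of $\tau$ such that $E(\tau-\tau')^2\le K$. Take $\eta$ independent of $(\tau,\tau')$, and put
$$\Xi'=NL_0/6+\theta\kappa\tau'+r^{-1}\sqrt{\bar\tau}\,\eta .$$
Condition on $(\tau,\tau')$ and use \eqref{gauss} and convexity. The value of $\hd^2$ for the laws of $\Xi$ and $\Xi'$ is at most
$$KN^{-1}E(\tau-\tau')^2+KN^{-2}\Var\tau\le K/N .$$
Finally, $\Xi'$ is Gaussian with mean $N\xi+O(1)$. By \eqref{match} its variance is
$$\theta^2\kappa^2\Var T+\bar\tau/r^2=N\varsigma^2+O(N^{1/2}).$$
One more application of \eqref{gauss} and the triangle inequality for $\hd$ complete the proof.
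\end{proof}

The next theorem shows that condition \eqref{cube} in Theorem \ref{main} is necessary.

\begin{theorem}\label{counter}
Let $\int_0^\infty A^{-3}dx<\infty$, $\Delta>0$ and $0<\varepsilon<1$. There exist $\theta_0>0$ and a nonzero $a\in C^\infty$, with $|a(x)|\le A(|x|)$ and $a(x)=O(|x|^{1/2})$ as $|x|\to\infty$, that have the following property. For equation \eqref{sde} with $b=1$, the laws of the whole sequence $(X_{k\Delta})_{k\ge1}$ under $\theta_0$ and $2\theta_0$ are at total variation distance less than $\varepsilon$. In particular, no estimator based on this sequence is even weakly consistent.
\end{theorem}

\begin{proof}
Let $\Pi_\theta$ be the law of $(\xi_k)$ in the construction above. Let $\Pi$ be the law of the sequence that starts at $L_0/2$ and has independent $\cN(0,\varsigma^2\lambda_k^{-2})$ increments. Let $\Pi_\theta'$ be the law of the chain with the same starting point that uses the transitions of $\Pi_\theta$ from states in $I=[L_0/3,2L_0/3]$ and those of $\Pi$ from all other states.

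By Theorem \ref{step}, the $k$th transitions of $\Pi'_\theta$ and $\Pi$ have Hellinger affinity $1-\hd^2/2\ge1-K\lambda_k^{-2}$ from every state. Integrating out the coordinates one at a time, we see that on any finite horizon the affinity is at least $\prod_k(1-K\lambda_k^{-2})\ge1-K\Lambda$. Hence $\|\Pi_\theta'-\Pi\|\le K\sqrt\Lambda$.

By Kolmogorov's inequality, the sequence leaves $I$ with $\Pi$-probability at most $K\Lambda$, and so with $\Pi_\theta'$-probability at most $K\sqrt\Lambda$. The measures $\Pi_\theta$ and $\Pi'_\theta$ coincide on the sequences that never leave $I$. Therefore
$$\|\Pi_1-\Pi_2\|\le K\sqrt\Lambda .$$
By \eqref{lam} this is less than $\varepsilon$ for large $y_0$.

It remains to normalize. The definition of $A_*$ gives
$$|a(y_*+x)|\le KA_*(y_*+|x|)\le K\sqrt{1+y_*}\,A(|x|\vee1)\le\theta_0A(|x|),$$
where $\theta_0=KA(1)\sqrt{1+y_*}$. The drift $a(y_*+x)/\theta_0$ has all the required properties.
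\end{proof}

\section{Some examples}

\begin{itemize}
\item[(1)] Let $a(x)=|x|1\{|x|\le1\}$ and $b=1$. This null recurrent model is among those simulated in \cite{Mis}. Like every bounded measurable nonzero drift, it falls under Theorem \ref{main}, so the step need not tend to zero.

\item[(2)] Let $a(x)=1+x$ and $b(x)=2+\sin x$, another model from \cite{Mis}. Condition \eqref{cube} fails, but Corollary \ref{lip} gives a strongly consistent estimator for every fixed step.

\item[(3)] Let $A(x)=(1+x)^{1/3}\log^\gamma(e+x)$, $\gamma\ge0$. For $\gamma\le1/3$ the estimator $\tilde\theta_n$ is always strongly consistent in the class $|a(x)|\le A(|x|)$. For $\gamma>1/3$ the class contains a smooth drift for which no estimator based on the step $\Delta$ is consistent. For that same drift, $\theta$ is recovered from continuous observations by \cite{Mis}, and from Poisson observations of arbitrarily low rate by Corollary \ref{poisson}.
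\end{itemize}

Condition \eqref{cube} is exact for growth classes. As the second example shows, it is not a criterion for an individual drift. We also make no claim about the rate of convergence or the efficiency of $\tilde\theta_n$.

\end{document}
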